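# Matching Pursuit with Gaussian Chirps Is Polynomially Competitive with the Best M-Term Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that, in any fixed dimension $d$, matching pursuit with the dictionary of all Gaussian chirps reaches the best $M$-term error of every signal $x\in L^2(\mathbb R^d)$, up to an additive term $\delta\|x\|$, in $\mathcal O(M^\kappa\delta^{-6})$ iterations. The exponent $\kappa=d(2^d+22)$ is large, but the $M$ competing atoms need not be separated, and their scales, chirp rates, and coefficients are arbitrary. The result follows from a Bernstein inequality: every unit-norm combination of $M$ Gaussian chirps can be re-expanded in Gaussian chirps with coefficients of $\ell^1$ norm $\mathcal O(M^{\kappa/2})$. For one-dimensional signals and competitors with polynomially bounded coefficients, $M^\kappa$ can be replaced by $M^3\log^3M$. No polynomial bound holds for certain smooth windows arbitrarily close to the Gaussian.

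**Index Terms**—Approximation methods, Bernstein inequality, chirp modulation, greedy algorithms, redundant systems, time–frequency analysis.

## I. INTRODUCTION

REDUNDANT dictionaries are used in the hope that a few of their atoms will describe a complicated signal. The matching pursuit of Mallat and Zhang [1] looks for these atoms one at a time. When the instantaneous frequency of the signal varies, natural atoms are the Gaussian chirps [2]

$$g_{(s,u,\xi,c)}(t)=\frac1{\sqrt s}\,g\Big(\frac{t-u}s\Big)e^{i\xi(t-u)+ic(t-u)^2/2},\tag{1}$$

where $g$ is the unit Gaussian. Bultan [3] applied the pursuit to this dictionary, and Gribonval [4] used ridges to obtain a much faster variant.

As [4] stresses, a pursuit does not return the best combination of $M$ atoms. Finding that combination is NP-hard for general dictionaries [5]. The standard pursuit does converge [6], so one would like to know *how many iterations it needs to do about as well as the best $M$ chirps*.

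Two kinds of guarantees are available. The first assumes incoherence or a restricted isometry property [7]–[9], which the chirp dictionary does not have. The second holds in every dictionary, but compares the pursuit with expansions whose coefficients have a small $\ell^1$ norm [10]–[12]. To pass from a number of terms to an $\ell^1$ norm, one needs a *Bernstein inequality*. Cancellation makes this difficult. Nearly equal atoms can carry arbitrarily large coefficients, and even very different atoms can almost cancel, as a train of impulses does with a sum of harmonics.

Gribonval and Nielsen [13] proved Bernstein inequalities for blockwise incoherent dictionaries. Ottosen and Nielsen [14] record the question as open for nonstationary Gabor frames and many other redundant systems. For unmodulated Gaussians, Nielsen [15] recently disproved a proposed Besov-norm inequality in dimensions $d\ge2$. The closest positive results without separation that we know concern sums of sinusoids on an interval, studied by Chen *et al.* [16] and Cai *et al.* [17]. There, all atoms have one scale and no chirp.

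We prove a Bernstein inequality with a polynomial constant for the whole Gaussian chirp dictionary, and we deduce that polynomially many iterations suffice. The bounds do not depend on a signal length, a bandwidth, or a range of scales. They hold in every fixed dimension, where the dictionary includes all anisotropic Gabor atoms with Gaussian windows.

Section II defines the dictionary and states the inequality. Section III draws its consequences for matching pursuit. In Section IV, we describe the ridges of an arbitrary sum of chirps, and in Section V, we use them to prove the inequality. Section VI discusses other windows and the limits of the results.

## II. MULTISCALE DICTIONARY OF GAUSSIAN CHIRPS

Throughout, $\|\cdot\|$ is the $L^2$ norm of a function or the operator norm of a matrix. Constants $C$ depend only on $d$ and may change from line to line. Any further dependence is shown by a subscript.

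### A. The Atoms

Let $g(t)=\pi^{-d/4}e^{-|t|^2/2}$ on $\mathbb R^d$. An invertible real matrix $S$, a point $u\in\mathbb R^d$, and a real polynomial $\theta$ of degree at most two define a unitary operator

$$Uv(t)=|\det S|^{-1/2}\,v\big(S^{-1}(t-u)\big)\,e^{i\theta(t)}.\tag{2}$$

These operators form a group $\mathcal U$. The *chirp dictionary* is $\mathcal D^+=\{Ug:U\in\mathcal U\}$. For $d=1$, it consists of the atoms (1), up to constant phases.

Let $\Sigma_M$ be the set of linear combinations of at most $M$ atoms. The best $M$-term error is

$$\sigma_M(x)=\inf_{f\in\Sigma_M}\|x-f\|.$$

An *expansion* of $f$ is a series $f=\sum_kc_kg_k$ with $g_k\in\mathcal D^+$ and $\sum_k|c_k|<\infty$.

### B. The Bernstein Inequality

**Theorem 1:** Let $\kappa=d(2^d+22)$, and let $f\in\Sigma_M$ with $\|f\|\le1$.

a) There is an expansion of $f$ such that, for all $0<p<2$,

$$\Big(\sum_k|c_k|^p\Big)^{1/p}\le C_p\,M^{\kappa(1/p-1/2)}.\tag{3}$$

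b) If $f$ is a combination of $M$ atoms with coefficients of modulus at most $A$, where $A\ge2$, then it has an expansion such that

$$\sum_k|c_k|\le C\big(M^{2^d+1}\log^3(AM)\big)^{d/2}.\tag{4}$$

The expansion must be allowed to use new atoms: the normalized difference of two nearly equal atoms has unbounded coefficients in those two atoms.

Taking the inner product of the expansion with $f$ shows that every $f\in\Sigma_M$ is visible to a single atom:

$$\sup_{h\in\mathcal D^+}|\langle f,h\rangle|\ge C^{-1}M^{-\kappa/2}\|f\|.$$

The atoms are also the pure Gaussian states of quantum optics. In that language [18], Theorem 1 bounds the Gaussian extent by a polynomial in the Gaussian rank, for any fixed number of modes.

## III. STANDARD MATCHING PURSUIT WITH $\mathcal D^+$

### A. Comparison with the Best Approximation

Fix $0<\alpha\le1$ and put $R^0x=x$. Iteration $m$ has two steps.

1) Choose $g_m\in\mathcal D^+$ such that
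$$|\langle R^{m-1}x,g_m\rangle|\ge\alpha\sup_{h\in\mathcal D^+}|\langle R^{m-1}x,h\rangle|.\tag{5}$$
2) Set $R^mx=R^{m-1}x-\langle R^{m-1}x,g_m\rangle g_m$.

The standard pursuit has $\alpha=1$. In the *orthogonal* pursuit, $R^mx$ is instead $x$ minus its projection onto the span of $g_1,\dots,g_m$.

**Theorem 2:** For every $x\in L^2(\mathbb R^d)$ and all $M,m\ge1$, the pursuit satisfies

$$\|R^mx\|\le\sigma_M(x)+\Big(\frac{CM^\kappa}{\alpha^2m}\Big)^{\alpha/(2\alpha+4)}\|x\|,\tag{6}$$

and the orthogonal pursuit satisfies

$$\|R^mx\|^2\le\sigma_M(x)^2+\frac{CM^\kappa}{\alpha^2m}\|x\|^2.\tag{7}$$

If the infimum defining $\sigma_M(x)$ is restricted to coefficients of modulus at most $A\|x\|$, where $A\ge2$, then $M^\kappa$ can be replaced by $(M^{2^d+1}\log^3(AM))^d$.

For $\alpha=1$, the last term of (6) is at most $\delta\|x\|$ after $CM^\kappa\delta^{-6}$ iterations. Once Theorem 1 is known, the proof follows the arguments of [10]–[12].

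*Proof:* Let $\|x\|=1$, fix a competitor $f\in\Sigma_M$, and put $\sigma=\|x-f\|$. We may assume $\sigma<1$, so that $\|f\|\le2$. By Theorem 1, $f$ has an expansion of $\ell^1$ norm at most $s_0=CM^{\kappa/2}$. Define

$$r_m=\|R^mx\|,\qquad y_m=|\langle R^mx,g_{m+1}\rangle|,\qquad s_{m+1}=s_m+y_m,\qquad e_m=r_m-\sigma.$$

The sequence $e_m$ is nonincreasing, and we only need to follow it while it is positive.

The difference $R^mx-(x-f)$ has an expansion of $\ell^1$ norm at most $s_m$. Hence $r_m^2\le\sigma r_m+s_my_m/\alpha$, that is, $y_m\ge\alpha r_me_m/s_m$. Since $r_{m+1}^2=r_m^2-y_m^2$,

$$e_m-e_{m+1}\ge\frac{y_m^2}{2r_m}\ge\frac\alpha2\,e_m\frac{y_m}{s_m}.$$

As $(1-\alpha z/2)(1+z)^{\alpha/2}\le1$ for $z\ge0$, the product $e_ms_m^{\alpha/2}$ is nonincreasing. Thus $s_m\le s_0e_m^{-2/\alpha}$, and

$$e_m-e_{m+1}\ge\frac{\alpha^2r_me_m^2}{2s_m^2}\ge\frac{\alpha^2}{2s_0^2}\,e_m^{\beta+1},\qquad\beta=2+\frac4\alpha.$$

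By convexity, $e_{m+1}^{-\beta}-e_m^{-\beta}\ge\alpha^2/s_0^2$. Summing and taking the infimum over $f$ gives (6).

For the orthogonal pursuit,

$$r_m^2=\langle R^mx,x\rangle\le\frac{r_m^2+\sigma^2}2+\frac{s_0y_m}\alpha,\qquad r_{m+1}^2\le r_m^2-y_m^2.$$

While $E_m=r_m^2-\sigma^2$ is positive, it therefore satisfies $E_{m+1}\le E_m-\alpha^2E_m^2/(4s_0^2)$. This gives $E_m\le4s_0^2/(\alpha^2m)$, hence (7). For the last assertion, take $s_0$ from (4). ∎

**Corollary 1:** Let $x\in L^2(\mathbb R^d)$, and consider any pursuit satisfying (5).

a) $\|R^mx\|$ is bounded by a constant times some negative power of $m$ if and only if the same is true of $\sigma_m(x)$.

b) If $\sigma_M(x)=\mathcal O(M^{-r})$, where $r>\kappa(1/p-1/2)$ and $0<p\le1$, then $x$ has an expansion with coefficients in $\ell^p$.

c) $\sigma_M(x)$ decays faster than every power of $M$ if and only if $x$ has an $\ell^p$ expansion for every $p>0$.

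*Proof:* For a), take $M=\lceil m^{1/(2\kappa)}\rceil$ in (6). The converse follows from $\sigma_m(x)\le\|R^mx\|$.

For b), choose $f_j\in\Sigma_{2^j}$ with $\|x-f_j\|=\mathcal O(2^{-jr})$, and expand $f_0$ and the differences $f_{j+1}-f_j$ by Theorem 1. The $p$th powers of their coefficient norms are bounded by a convergent geometric series.

One direction of c) follows from b). For the other, keeping the $M$ largest terms of an $\ell^p$ expansion with $p<1$ leaves an error $\mathcal O(M^{1-1/p})$. ∎

### B. Sampling the Dictionary

We use the following standard fact on Gaussian Gabor frames [19]. There is a Schwartz function $\tilde g$ such that every $v\in L^2(\mathbb R^d)$ satisfies

$$v(t)=\sum_{m,n\in\mathbb Z^d}c_{mn}\,g(t-m)e^{in\cdot t},\qquad c_{mn}=\int v(t)\overline{\tilde g(t-m)}e^{-in\cdot t}dt.\tag{8}$$

If the parameters of $V\in\mathcal U$ are close to those of the identity, then $g-Vg$ is small in the Schwartz topology. By (8), it then has an expansion of $\ell^1$ norm at most $1/2$.

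Suppose that a subdictionary contains, for every $U\in\mathcal U$, an atom $UVg$ with such a $V$, up to a phase. Its supremum of correlations with any signal is then at least half of the supremum over $\mathcal D^+$. This applies to the grid of [4, Eq. (2)] when its sampling steps are fine enough. A pursuit on that grid thus obeys Theorem 2 with $\alpha=1/2$, although the competitor may lie off the grid.

## IV. RIDGES OF A SUM OF GAUSSIAN CHIRPS

An atom with phase $\theta$ is concentrated along the ridge $\omega=\nabla\theta(t)$. We first bound the cancellation in $f$ by the exponential of a polynomial in $M$. We then cut $\mathbb R^d$ into cells on which the distance between any two ridges is nearly constant. On such a cell, terms with distant ridges are orthogonal to an accuracy that overcomes the exponential bound.

### A. Limiting the Cancellations

**Proposition 1:** Let $f\in\Sigma_M$ with $\|f\|\le1$. Then $f=\sum_jU_ja_j$, with at most $M$ terms, where $U_j\in\mathcal U$ and the $a_j$ are entire functions on $\mathbb C^d$ such that

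$$|a_j(t+iy)|\le e^B\,e^{-|t|^2/8+2|y|^2},\qquad t,y\in\mathbb R^d,\tag{9}$$

with $B=CM^7$.

The proof is in Appendix A. Each $U_ja_j$ is a partial sum of the original combination.

Under the hypothesis of Theorem 1b), no regrouping is needed. The $a_j$ can be taken to be multiples of $g$, and (9) holds with $B=C\log(AM)$.

### B. Straightening the Ridges

For a real affine form $\ell$, let $\ell'$ be its linear part. A finite set $\mathcal L$ of affine forms defines, at each point $t$, a symmetric convex set

$$K_t=\{v\in\mathbb R^d:\ |\ell'v|\le|\ell(t)|\ \text{ for all }\ell\in\mathcal L\}.\tag{10}$$

**Proposition 2:** Let $\Theta$ be a set of at most $n$ real polynomials of degree at most two, and let $\mathcal L_0$ be a set of at most $n$ nonconstant affine forms, $n\ge1$. There is a set $\mathcal L\supset\mathcal L_0$ of at most $(9n)^{2^{d-1}}$ nonconstant affine forms such that

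$$|\theta''(v,w)|\le(4^d-1)\sup_{z\in K_t}|\nabla\theta(t)\cdot z|\tag{11}$$

for all $\theta\in\Theta$, $t\in\mathbb R^d$, and $v,w\in K_t$.

The proof is in Appendix B. In dimension one, the essential forms are the derivatives of the polynomials in $\Theta$. In higher dimensions, $K_t$ can be very thin, and the restrictions of $\theta$ to lower-dimensional affine subspaces also matter.

Let $(S_j,u_j,\theta_j)$ be the parameters of $U_j$, and put $T_j(t)=S_j^{-1}(t-u_j)$. We apply Proposition 2 with $\Theta=\{\theta_j-\theta_k\}$, taking for $\mathcal L_0$ the coordinates of all the maps $T_j$. The resulting set $\mathcal L$ has

$$L\le CM^{2^d}$$

elements. Let $X$ be the set of points where none of these forms vanishes. Its complement has measure zero. For $t\in X$, the set $K_t$ is the unit ball of a norm.

### C. A Partition into Cells

We use the usual construction of a partition of unity for a slowly varying metric [20, Sec. 1.4]. Put

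$$\varepsilon=\frac1{100\cdot4^d\sqrt d},\qquad\eta=\frac\varepsilon{4\sqrt d}.$$

Define a distance on $X$ by $\max_{\ell\in\mathcal L}|\log(\ell(t)/\ell(t'))|$, with the value $+\infty$ if a ratio is negative. Choose a maximal set $\{t_\nu\}_{\nu\ge1}$ of points at mutual distances at least $\eta$, and write $K_\nu=K_{t_\nu}$.

Let $\mathbb B$ be the closed Euclidean unit ball. John's ellipsoid theorem gives matrices $P_\nu$ with $P_\nu\mathbb B\subset K_\nu\subset\sqrt d\,P_\nu\mathbb B$. The *cell* of index $\nu$ is $\Phi_\nu(\mathbb B)$, where

$$\Phi_\nu(\tau)=t_\nu+\varepsilon P_\nu\tau.$$

By maximality, every point of $X$ lies in some set $t_\nu+2\eta K_\nu$, hence in $\Phi_\nu(\mathbb B/2)$.

If cells $\mu$ and $\nu$ meet, all ratios $\ell(t_\mu)/\ell(t_\nu)$ lie within $3\varepsilon$ of one. Consequently, $t_\mu\in t_\nu+3\varepsilon K_\nu$ and $\|P_\mu^{-1}P_\nu\|\le2\sqrt d$. The difference of two distinct such points $t_\mu$ lies outside $(\eta/2)K_\nu$. Comparing volumes shows that each cell meets at most $C$ others.

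A *bump of size $H$* will mean a smooth function supported in $\mathbb B$ whose derivatives of each order $n$ are bounded by $HC^{n+1}(n!)^2$. Fix a bump $\chi$ of size one with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B/2$, that is, a standard Gevrey cutoff. Set

$$\chi_\nu=\chi\circ\Phi_\nu^{-1},\qquad\varphi_\nu=\chi_\nu\prod_{\mu<\nu}(1-\chi_\mu).$$

Then $0\le\varphi_\nu\le1$ and $\sum_\nu\varphi_\nu=1$ on $X$. By the bounded overlap and Leibniz's rule, $\varphi_\nu\circ\Phi_\nu$ is a bump of size one.

In the coordinates of cell $\nu$, the signal becomes

$$F_\nu(\tau)=|\det\varepsilon P_\nu|^{1/2}(\varphi_\nu f)(\Phi_\nu(\tau))=\sum_jb_{j\nu}(\tau)e^{i\vartheta_{j\nu}(\tau)}.\tag{12}$$

Here $\vartheta_{j\nu}=\theta_j\circ\Phi_\nu$ and, writing $T_j(\Phi_\nu(\tau))=x_{j\nu}+E_{j\nu}\tau$,

$$b_{j\nu}(\tau)=\varphi_\nu(\Phi_\nu(\tau))\,|\det E_{j\nu}|^{1/2}\,a_j(x_{j\nu}+E_{j\nu}\tau).$$

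The function $\varphi_\nu f$ is the image of $F_\nu$ under an element of $\mathcal U$, and $\sum_\nu\|F_\nu\|^2\le\|f\|^2\le1$.

### D. Amplitudes and Phases on a Cell

Define the weight

$$w_{j\nu}=|\det E_{j\nu}|^{1/2}e^{-|x_{j\nu}|^2/10}$$

and the local frequency $\xi_{j\nu}=\nabla\vartheta_{j\nu}(0)$.

**Lemma 1:** The following properties hold.

a) $w_{j\nu}\le1$, and $b_{j\nu}$ is a bump of size $e^Bw_{j\nu}$.

b) $\|\vartheta_{j\nu}''-\vartheta_{k\nu}''\|\le\frac12|\xi_{j\nu}-\xi_{k\nu}|$.

c) For each $j$ and each $r\ge1$, at most $C(Lr)^d$ cells satisfy $w_{j\nu}\ge e^{-r}$.

*Proof:* We drop the indices of $x_{j\nu}$ and $E_{j\nu}$.

a) The coordinates of $T_j$ belong to $\mathcal L$, so $\|E\|\le\varepsilon|x|$. Thus

$$w_{j\nu}\le(\varepsilon|x|)^{d/2}e^{-|x|^2/10}\le1.\tag{13}$$

For complex $\tau$ with $|\tau|\le3$, the real part of $x+E\tau$ has norm at least $(1-3\varepsilon)|x|$, and its imaginary part has norm at most $3\varepsilon|x|$. By (9), $|a_j(x+E\tau)|\le e^Be^{-|x|^2/10}$ there. Cauchy's estimates and Leibniz's rule prove the claim.

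b) Let $\Gamma$ be the supremum in (11) for $\theta=\theta_j-\theta_k$ and $t=t_\nu$. The inclusions defining $P_\nu$ give

$$\|\vartheta_{j\nu}''-\vartheta_{k\nu}''\|\le4^d\varepsilon^2\Gamma,\qquad|\xi_{j\nu}-\xi_{k\nu}|\ge\varepsilon\Gamma/\sqrt d.$$

The choice of $\varepsilon$ finishes the proof.

c) If $w_{j\nu}\ge e^{-r}$, then $|x|\le C\sqrt r$ by (13), and $|\det E|\ge e^{-2r}$. As $\|E\|\le C\sqrt r$, the smallest singular value of $E$ is at least $e^{-Cr}$.

Use $T_j(t)$ as coordinates, and scale each $\ell\in\mathcal L$ so that its linear part has norm one in these coordinates. This scaling changes neither (10) nor the distance on $X$. From $P_\nu\mathbb B\subset K_\nu$, we get $|\ell(t_\nu)|\ge e^{-Cr}$. Moreover, for the cells being counted, the values $\ell(t_\nu)$ lie in a fixed interval of length $C\sqrt r$. For each sign of $\ell(t_\nu)$, the number $\log|\ell(t_\nu)|$ therefore lies in an interval of length $Cr$.

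Cut these intervals into pieces shorter than $\eta$. Together with $\{\ell=0\}$, the cuts define at most $Cr$ level hyperplanes of $\ell$. Doing so for every $\ell$ gives at most $CLr$ hyperplanes, whose arrangement has at most $C(Lr)^d$ faces of all dimensions. Two of the counted points $t_\nu$ in the same face would be at distance less than $\eta$, so each face contains at most one. ∎

Part c) is the reason why no range of scales enters Theorem 1. Although there are infinitely many cells, each term is significant on only polynomially many.

## V. RE-EXPANSION ALONG THE RIDGES

### A. Two Local Estimates

**Lemma 2:** Let $h$ be a bump of size $H$. Let $\vartheta$ be a real polynomial of degree at most two with $\lambda=|\nabla\vartheta(0)|$ and $\|\vartheta''\|\le\lambda/2$. Then

$$\Big|\int he^{i\vartheta}\Big|\le CHe^{-c_0\sqrt\lambda},$$

where $0<c_0\le1$ depends only on $d$.

*Proof:* We may assume $\lambda>0$. After a rotation, $\partial_1\vartheta\ge\lambda/2\ge|\partial_1^2\vartheta|$ on $\mathbb B$. Integrate by parts $n$ times in the first variable, using that $\partial_1^2\vartheta$ is constant and that $|\partial_1^kh|\le CH(Cn^2)^k$ for $k\le n$.

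Each step divides by $\partial_1\vartheta$ and then differentiates. A derivative falling on $h$ multiplies the bound on a term by $Cn^2$. A derivative falling on the power of $\partial_1\vartheta$ multiplies it by at most $2n$. The integral is thus at most $CH(Cn^2/\lambda)^n$. Take $n=\lfloor\sqrt{\lambda/(eC)}\rfloor$. ∎

For $D\ge1$ and an integer $s$, put

$$\|v\|_{s,D}^2=\int(1+|\omega|/D)^{2s}|\hat v(\omega)|^2d\omega.$$

**Lemma 3:** Let $v$ be smooth and supported in $\mathbb B$. Let $0<p<2$, and let $s>d/p$ be an integer. Then the coefficients in (8) satisfy

$$\sum_{m,n}|c_{mn}|^p\le C_{p,s}\,D^{d(1-p/2)}\|v\|_{s,D}^p.$$

*Proof:* Apply Parseval's identity on $[-\pi,\pi]^d$ to $v\,\overline{\tilde g(\cdot-m)}$ and to its derivatives of order at most $s$. Since $\tilde g$ is a Schwartz function, summing over $m$ gives

$$\sum_{m,n}\Omega_{mn}^2|c_{mn}|^2\le C_s\|v\|_{s,D}^2,\qquad\Omega_{mn}=(1+|m|)^s(1+|n|/D)^s.$$

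We also have $\sum\Omega_{mn}^{-2p/(2-p)}\le C_{p,s}D^d$. Hölder's inequality gives the result. ∎

### B. Proof of Theorem 1

Take $B=\lceil CM^7\rceil$ in case a), and $B=\lceil C\log(AM)\rceil$ in case b). With $C$ large enough, (9) holds and

$$M^3(LB)^d\le e^B.\tag{14}$$

In case b), only $p=1$ is considered. We fix $s=\lfloor d/p\rfloor+1$. The expansion constructed below does not depend on $p$.

Call a pair $(j,\nu)$ *active* if $w_{j\nu}\ge e^{-2B}$. By Lemma 1c), the number of active pairs is

$$\mathcal N\le CM(LB)^d.$$

*1) Inactive terms:* For each inactive pair, expand $b_{j\nu}$ by (8) and multiply the atoms by $e^{i\vartheta_{j\nu}}$. They remain in $\mathcal D^+$. Use Lemma 3 with $D=1$ and Lemma 1a), and group the pairs according to $e^{-r-1}\le w_{j\nu}<e^{-r}$. By Lemma 1c), the sum of the $p$th powers of all these coefficients is at most

$$C_pM\sum_{r\ge2B}\big(L(r+1)\big)^de^{p(B-r)}\le C_pM(LB)^de^{-pB}\le C_p.\tag{15}$$

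The last inequality uses $B\ge M^7$ in case a) and (14) in case b).

*2) Clusters:* Put $G=(6B/c_0)^2$. In each cell, link two active indices $j,k$ when $|\xi_{j\nu}-\xi_{k\nu}|\le G$. Call the connected components *clusters*. For a cluster $I$ of cell $\nu$, define

$$F_I=\sum_{j\in I}b_{j\nu}e^{i\vartheta_{j\nu}}.$$

The inactive terms of a cell have total norm at most $CMe^{-B}$. Hence the sum of the functions $F_I$ of cell $\nu$ has norm at most $\|F_\nu\|+CMe^{-B}$.

Let $j$ and $k$ belong to different clusters of one cell. The product $b_{j\nu}\overline{b_{k\nu}}$ is a bump of size $e^{2B}$. By Lemmas 1b) and 2, the corresponding terms have an inner product of modulus at most

$$Ce^{2B}e^{-c_0\sqrt G}=Ce^{-4B}.$$

We now sum over the at most $\mathcal N$ cells that contain a cluster. By (14),

$$\sum_I\|F_I\|^2\le2\sum_\nu\|F_\nu\|^2+C\mathcal NM^2e^{-2B}\le C.\tag{16}$$

Thus, although individual terms may be exponentially large, their cancellations take place inside the clusters.

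*3) Expansion of a cluster:* Fix $k\in I$, and put $v_I=F_Ie^{-i\vartheta_{k\nu}}$ and $D_I=2|I|G$. For $j\in I$, the phase $\vartheta_{j\nu}-\vartheta_{k\nu}$ has a gradient of norm at most $D_I/2$ at the origin. Its Hessian has norm at most $D_I/4$, by Lemma 1b).

For $|\omega|\ge D_I$, Lemma 2 therefore applies to the phase $\vartheta_{j\nu}-\vartheta_{k\nu}-\omega\cdot\tau$, with $\lambda\ge|\omega|/2\ge G$. It gives

$$|\hat v_I(\omega)|\le CMe^Be^{-c_0\sqrt{|\omega|/2}}\le Ce^{-B}e^{-c_0\sqrt{|\omega|}/4}.$$

Using Plancherel's identity for $|\omega|\le D_I$, we obtain

$$\|v_I\|_{s,D_I}\le C_s\big(\|F_I\|+e^{-B}\big).\tag{17}$$

Expand $v_I$ by (8) and multiply the atoms by $e^{i\vartheta_{k\nu}}$. This gives an expansion of $F_I$.

*4) Summation:* Since $\sum_I|I|=\mathcal N$ and $|I|\le M$,

$$\sum_ID_I^d\le(2G)^dM^{d-1}\mathcal N\le C(MLB^3)^d.$$

By Lemma 3, (17), Hölder's inequality, and (16), the $p$th powers of the coefficients of all clusters sum to at most

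$$C_p\Big(\sum_ID_I^d\Big)^{1-p/2}\Big(\sum_I\big(\|F_I\|+e^{-B}\big)^2\Big)^{p/2}\le C_p(MLB^3)^{d(1-p/2)}.\tag{18}$$

Return from the coordinates of each cell to the original ones. This maps atoms to atoms. We have $f=\sum_\nu\varphi_\nu f$ in $L^2$, and (15) and (18) with $p=1$ show that all the coefficients together are absolutely summable. They thus form an expansion of $f$.

Finally, $L\le CM^{2^d}$. The two choices of $B$ in (18) give (3) and (4). ∎

## VI. COMMENTS

It was observed in [4] that the fast estimate of the chirp rate relies on the window being Gaussian. In our results, too, smoothness and decay of the window would not be enough.

**Proposition 3:** Let $d=1$, and let $(\epsilon_k)_{k\ge2}$ be any positive sequence. There is a complex-valued unit Schwartz window $h$, arbitrarily close to $g$ in $L^2$, with the following property. For every $k\ge2$, some unit-norm combination $x_k$ of $k+1$ translates of $h$ satisfies

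$$\sup_{U\in\mathcal U}|\langle x_k,Uh\rangle|\le\epsilon_k.$$

Consequently, matching pursuit with the dictionary $\{Uh\}$ has $\|R^mx_k\|\ge1-\epsilon_k\sqrt m$.

*Proof:* Fix a smooth, compactly supported function $\psi$ of unit norm, and put

$$\psi_k(t)=\psi(t)e^{i(\lambda_kt^3+\omega_kt)},\qquad h=g+\sum_{k\ge2}\omega_k^{1/2-k}\psi_k.$$

Choose the $\lambda_k$ first, and then let the $\omega_k$ increase rapidly. The derivatives of order less than $k$ of the $k$th term tend uniformly to zero as $\omega_k\to\infty$. We can therefore arrange that $h$ is a Schwartz function close to $g$, that $\|h\|_{L^1}+\|h'\|_{L^1}\le C$, and that $i^{-k}\omega_k^{-1/2}h^{(k)}$ is as close to $\psi_k$ in $L^2$ as we wish.

Let $U$ have scale $s$. The trivial estimate and van der Corput's third-derivative estimate [21, Ch. VIII] give

$$|\langle\psi_k,Uh\rangle|\le C\min\big(s^{1/2},\,s^{-1/2}\lambda_k^{-1/3}\big)\le C\lambda_k^{-1/6}.$$

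The derivative $h^{(k)}$ is an $L^2$ limit of finite differences involving $k+1$ translates. Taking $\lambda_k$ large and normalizing proves the first claim.

The first $m$ coefficients of a pursuit have squares summing to at most one. Hence $|\langle x_k-R^mx_k,x_k\rangle|\le\epsilon_k\sqrt m$, which gives the second claim. ∎

Our results have several limits. We have not optimized $\kappa$, which equals 24 for $d=1$, and we do not know its best value. For comparison, an orthonormal basis satisfies (3) with $\kappa=1$. Theorem 2 counts iterations rather than arithmetic operations. It concerns continuous-time signals, so aliased discrete chirps are not covered. Finally, it requires the selection rule (5), and we make no claim that the two-step ridge selection of [4] satisfies this rule with a fixed $\alpha$.

## VII. CONCLUSION

In any fixed dimension, a signal that is sparse in Gaussian chirps also has an expansion with polynomially controlled coefficients, however degenerate its sparse representation may be. As a result, the standard pursuit matches the best $M$-term error, up to $\delta\|x\|$, after polynomially many iterations in $M$ and $1/\delta$. It converges at some power rate on exactly those signals for which the best approximation does.

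## APPENDIX A
## PROOF OF THE REGROUPING PROPOSITION

Since $\Sigma_M$ increases with $M$, we may assume that $M$ exceeds a large constant. Dot products on $\mathbb C^d$ are bilinear.

### A. Propagation Along a Segment

The next lemma is in the spirit of Turán's inequality for exponential sums [22]. Its proof uses the classical Frobenius factorization by Wronskians, which has served to count the zeros of similar sums [23], [24].

**Lemma 4:** Let $F=\sum_{j=1}^m\beta_je^{q_j}$ on $\mathbb C$, where $m\le M$ and the $q_j$ are polynomials of degree at most two. Let $0<\rho\le1/4$ and $\gamma\in\mathbb R$. Suppose that $|q_j'|\le1/\rho$ and $\Re q_j'\le\gamma$ within distance $3\rho$ of $[0,1]$. Then

$$\max_{|z-1|\le\rho}|F|\le(M/\rho)^{CM^3}e^\gamma\max_{|z|\le\rho}|F|.$$

*Proof:* We may assume that the $e^{q_j}$ are linearly independent and that $|\gamma|\le1/\rho$. The Wronskian of the first $k$ exponentials is

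$$W_k=Q_ke^{q_1+\dots+q_k},$$

where $Q_k$ is a nonzero polynomial of degree at most $k(k-1)/2$. Put $W_0=1$, $u_k=W_k/W_{k-1}$, and

$$y_0=F,\qquad y_k=y_{k-1}'-\frac{u_k'}{u_k}\,y_{k-1}.$$

The Frobenius factorization states that $F\mapsto y_k$ is the monic differential operator of order $k$ annihilating $e^{q_1},\dots,e^{q_k}$. In particular, $y_m=0$.

The $Q_k$ have at most $M^3/6$ zeros in total. Put $r=\rho/M^3$. We can choose a line $\Im z=b$ with $|b|\le\rho/2$, and a circle centered at $1$ with radius in $[\rho,2\rho]$, both at distance at least $r$ from all these zeros.

Consider the path that starts at $z_0=ib$, runs to the right until it meets the circle, and then goes once around it. Its length is at most 5 and its diameter at most 2. If $w$ precedes $z$ on the path, then

$$|Q_k(z)/Q_k(w)|^{\pm1}\le(1+2/r)^{M^2},\qquad\Re\big(q_k(z)-q_k(w)\big)\le\gamma\,\Re(z-w)+C.$$

Therefore, with $H=(M/\rho)^{CM^2}$,

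$$|u_k(z)/u_k(w)|\le He^{\gamma\Re(z-w)}.\tag{19}$$

On the disc $|z-z_0|\le r/2$, which lies in $|z|\le\rho$, we have $|u_k'/u_k|\le1/\rho+2M^2/r$. Cauchy's estimate on discs whose radii decrease by $r/(2M)$ at each step gives

$$|y_k(z_0)|\le H\max_{|z|\le\rho}|F|.$$

Along the path,

$$y_{k-1}(z)=\frac{u_k(z)}{u_k(z_0)}\,y_{k-1}(z_0)+\int_{z_0}^z\frac{u_k(z)}{u_k(w)}\,y_k(w)\,dw.$$

Let $Y_k$ be the maximum of $|y_k(z)|e^{-\gamma\Re z}$ on the path. By (19), $Y_{k-1}\le H(|y_{k-1}(z_0)|+5Y_k)$. Starting from $Y_m=0$, we obtain

$$Y_0\le(M/\rho)^{CM^3}\max_{|z|\le\rho}|F|.$$

On the circle, $\gamma\Re z\le\gamma+2$. The maximum principle finishes the proof. ∎

Now let $F$ be such a sum on $\mathbb C^d$. Write $[F]_{z_0,R}$ for the maximum of $|F|$ on the ball $|z-z_0|\le R$. If $R>0$, $\Lambda\ge8$, and $|\nabla q_j|\le\Lambda$ on $|z-z_0|\le2+R$ for all $j$, then

$$[F]_{z_0,1+R}\le e^{M^4+2R\Lambda}\,[F]_{z_0,1}.\tag{20}$$

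Indeed, for each unit vector $v$, apply Lemma 4 to

$$s\mapsto F\big(z_0+(1-4/\Lambda)v+s(R+4/\Lambda)v\big),$$

with $\gamma=1/\rho=R\Lambda+4$. The resulting factor $(M(R\Lambda+4))^{CM^3}e^{R\Lambda+4}$ is at most $e^{M^4+2R\Lambda}$ for large $M$.

### B. Removing the Distant Terms

Let $F_I=\sum_{j\in I}\beta_je^{q_j}$ on $\mathbb C^d$, where $|I|\le M$. Assume that $\|q_j''\|\le1$ for all $j$, that $1\in I$, and that $q_1=0$.

**Lemma 5:** For every $z_0\in\mathbb C^d$, there is a subset $I'\subset I$ containing $1$ such that

$$\max_{j\in I'}|\nabla q_j(z_0)|\le20M^3,\qquad[F_{I'}]_{z_0,1}\le e^{CM^6}[F_I]_{z_0,1}.$$

*Proof:* Suppose that $\Lambda=\max_{j\in I}|\nabla q_j(z_0)|>20M^3$. It suffices to remove at least one index other than $1$ at the cost of a factor $e^{CM^5}$, since this can happen at most $M$ times.

Choose $w\in\mathbb C^d$ with $|w|=20M^5/\Lambda<M^2$ such that $w\cdot\nabla q_j(z_0)=20M^5$ for a maximizing index. The numbers $\Re(w\cdot\nabla q_j(z_0))$ include $0$ and $20M^5$. Hence some $\mu\in(0,20M^5)$ is at distance at least $10M^4$ from all of them. Let $I_-$ and $I_+$ consist of the indices whose numbers lie below and above $\mu$. Then $1\in I_-$, and $I_+$ is nonempty.

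Fix $\zeta$ with $|\zeta-z_0|\le1$, and set

$$V_\pm(s)=e^{-\mu s}F_{I_\pm}(\zeta+sw).$$

For $|s|\le2$, the number $w\cdot\nabla q_j(\zeta+sw)$ differs from $w\cdot\nabla q_j(z_0)$ by at most $3M^4$. The derivatives of the exponents of $V_\pm$ thus have modulus at most $1/\rho$, where $\rho=1/(50M^5)$. Their real parts are at most $-7M^4$ for $V_-$ and at least $7M^4$ for $V_+$.

Put $n_\pm(k)=\max_{|s-k|\le\rho}|V_\pm(s)|$ for $k=0,1$. Apply Lemma 4 to $V_-(s)$ and to $V_+(1-s)$. For large $M$, it gives

$$n_-(1)\le\tfrac12n_-(0),\qquad n_+(0)\le\tfrac12n_+(1).$$

On both discs, $|V_-+V_+|\le n$, where $n=2[F_I]_{z_0,1+2|w|}$. Therefore

$$n_-(0)\le n+\tfrac12n_+(1)\le\tfrac32n+\tfrac12n_-(1)\le\tfrac32n+\tfrac14n_-(0).$$

It follows that $|F_{I_-}(\zeta)|\le2n$. Finally, (20), with $R=2|w|$ and the gradient bound $2\Lambda$, gives $n\le e^{CM^5}[F_I]_{z_0,1}$. ∎

### C. End of the Proof

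We use the Bargmann transform [25]

$$\mathcal Bv(z)=\int k(t,z)v(t)\,dt,\qquad k(t,z)=\pi^{-d/4}e^{-t\cdot t/2+\sqrt2\,t\cdot z-z\cdot z/2}.$$

It satisfies $\mathcal Bg=1$ and $|\mathcal Bv(z)|\le\|v\|e^{|z|^2/2}$. If $\mathcal Bv(z)=\mathcal O(e^{\lambda|z|^2})$ with $\lambda<1/2$, then

$$v(t)=\pi^{-d}\int_{\mathbb C^d}k(t,\bar z)\,\mathcal Bv(z)\,e^{-|z|^2}dz.\tag{21}$$

An atom is a multiple of $e^{-t\cdot Zt/2+b\cdot t}$, where $Z$ is complex symmetric with positive definite real part. Its transform is a multiple of $e^q$, where $q''=(\mathrm{Id}-Z)(\mathrm{Id}+Z)^{-1}$. In particular, $\|q''\|<1$.

Let $U_1g$ be the first atom of $f$. Then $F=\mathcal B(U_1^{-1}f)$ satisfies the hypotheses of Lemma 5, and $[F]_{0,1}\le2\|f\|$.

Put $R_0=4000\sqrt d\,M^3$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Apply Lemma 5 successively at $0,R_0\mathbf e_1,\dots,R_0\mathbf e_d$, each time to the remaining terms. After the first application, these terms satisfy $|\nabla q_j(z)|\le20M^3+|z|$. By (20), each move to the next center, and a final move back to $0$, costs a factor $e^{CM^6}$.

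We obtain a set $I$ containing $1$ such that

$$[F_I]_{0,1}\le e^{CM^6}\|f\|,\qquad|R_0\,q_j''\mathbf e_i|\le40M^3\quad(j\in I,\ i\le d).$$

Thus $\|q_j''\|\le1/100$ and $|\nabla q_j(z)|\le20M^3+|z|/100$ for $j\in I$. Another application of (20) gives

$$|F_I(z)|\le e^{CM^6+|z|^2/20}\|f\|,\qquad z\in\mathbb C^d.$$

Let $a_1=\mathcal B^{-1}F_I$. Formula (21) extends $a_1$ to $\mathbb C^d$. Taking absolute values and evaluating the Gaussian integral yields

$$|a_1(t+iy)|\le e^{CM^6}\|f\|\exp\Big[-\Big(\frac12-\frac{10}{29}\Big)|t|^2+\Big(\frac12+\frac{10}9\Big)|y|^2\Big].$$

The last exponential is at most $e^{-|t|^2/8+2|y|^2}$.

The function $U_1a_1$ is a nonempty partial sum of $f$. The remainder $f-U_1a_1$ has fewer terms, and its norm is at most $e^{CM^6}\|f\|$. Repeating the argument at most $M$ times proves (9) with $B=CM^7$. ∎

## APPENDIX B
## PROOF OF THE STRAIGHTENING PROPOSITION

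We eliminate one variable at a time, as in a cylindrical decomposition [26]. Constant forms impose no condition in (10), so we may use them freely and discard them at the end. In dimension zero, (11) is trivial.

*Construction:* Let

$$\mathcal L_1=\mathcal L_0\cup\{t_d\}\cup\{\partial_d\theta:\theta\in\Theta\}.$$

This set has at most $3n$ elements. For each $\ell\in\mathcal L_1$ with $\partial_d\ell\ne0$, define the projection

$$\pi_\ell(t)=t-\frac{\ell(t)}{\partial_d\ell}\,\mathbf e_d.$$

It depends only on $\bar t=(t_1,\dots,t_{d-1})$. Apply the induction hypothesis in $\mathbb R^{d-1}$ to all the polynomials $\theta\circ\pi_\ell$, $\theta\in\Theta$, and all the forms $h\circ\pi_\ell$, $h\in\mathcal L_1$. Each of these two families has at most $9n^2$ elements. Call the resulting set of forms $\mathcal L_2$, and put $\mathcal L=\mathcal L_1\cup\mathcal L_2$.

Each elimination squares the number $9n$. The number of nonconstant forms is therefore at most

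$$\frac13\sum_{i=0}^{d-1}(9n)^{2^i}\le(9n)^{2^{d-1}}.$$

*Verification:* Fix $t$ and $\theta$, and let $\Gamma$ be the supremum in (11). Among the forms $\ell\in\mathcal L_1$ with $\partial_d\ell\neq0$, choose one that minimizes $|\ell(t)/\partial_d\ell|$. Write $\pi=\pi_\ell$, let $\pi'$ be its linear part, and put $e=t-\pi(t)$.

By minimality, $|h'e|\le|h(t)|$ for every $h\in\mathcal L_1$. The forms of $\mathcal L_2$ do not involve $t_d$. Hence $e\in K_t$. Since $\partial_d\theta\in\mathcal L_1$ and $e$ is a multiple of $\mathbf e_d$,

$$|\theta''(e,v)|\le|\nabla\theta(t)\cdot e|\le\Gamma,\qquad v\in K_t.\tag{22}$$

Let $\bar K\subset\mathbb R^{d-1}$ be the set (10) defined by $\mathcal L_2$ at $\bar t$. For $\bar v\in\bar K$ and $h\in\mathcal L_1$, the form $h\circ\pi$ belongs to $\mathcal L_2$, so

$$|h'\pi'\bar v|\le|h(\pi(t))|=|h(t)-h'e|\le2|h(t)|.$$

The first $d-1$ coordinates of $\pi'\bar v$ are those of $\bar v$. Thus $\pi'\bar v\in2K_t$. Together with (22), this gives

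$$|\nabla(\theta\circ\pi)(\bar t)\cdot\bar v|=|\nabla\theta(t)\cdot\pi'\bar v-\theta''(e,\pi'\bar v)|\le4\Gamma.$$

By the induction hypothesis,

$$|\theta''(\pi'\bar v,\pi'\bar w)|\le4(4^{d-1}-1)\Gamma,\qquad\bar v,\bar w\in\bar K.\tag{23}$$

Finally, let $v,w\in K_t$. Their first $d-1$ coordinates $\bar v,\bar w$ lie in $\bar K$. As $|\ell'v|$ and $|\ell'w|$ are at most $|\ell(t)|$, we can write $v=\pi'\bar v+\lambda e$ and $w=\pi'\bar w+\mu e$ with $|\lambda|,|\mu|\le1$. Then

$$\theta''(v,w)=\theta''(\pi'\bar v,\pi'\bar w)+\lambda\,\theta''(e,w)+\mu\,\theta''(\pi'\bar v,e).$$

By (22) and (23), its modulus is at most $4(4^{d-1}-1)\Gamma+\Gamma+2\Gamma=(4^d-1)\Gamma$. ∎
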